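\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}


\begin{document}

\title[Vanishing viscosity by backward shooting]{Shooting from the terminal time: a short proof of the vanishing viscosity rate for non-separable mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the $\cO(\beta)$ rate of Yu, Du and Tang for mean field games in $\R^d$ with a nonlocal, possibly non-separable Hamiltonian and noise intensity $\beta$. We solve the noiseless Hamiltonian system backward from the terminal positions of the noisy players. This produces an exact solution of the noiseless forward-backward system whose initial condition is wrong by $\cO(\beta)$, so the assumed stability in the initial condition applies to it directly. The rates for the distribution, the gradient and the value function then follow from Gr\"onwall's inequality and It\^o's formula.
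\end{abstract}

\maketitle

\section{Introduction}

A mean field game (MFG), in the sense of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}, describes Nash equilibria among a continuum of small players. When each player is driven by an independent noise of intensity $\beta\ge0$, the value function $u^\beta$ and the distribution $\rho^\beta$ of the players solve
\begin{equation}\label{eq:mfg}
\begin{cases}
-\partial_t u^\beta+H(x,-\nabla u^\beta,\rho^\beta_t)=\frac{\beta^2}{2}\Delta u^\beta,\\
\partial_t\rho^\beta_t+\operatorname{div}\{\rho^\beta_t\,\nabla_pH(x,-\nabla u^\beta,\rho^\beta_t)\}=\frac{\beta^2}{2}\Delta\rho^\beta_t,\\
u^\beta(T,\cdot)=g(\cdot,\rho^\beta_T),\qquad \rho^\beta_0=m_0,
\end{cases}
\end{equation}
on $[0,T]\times\R^d$. We write $(u,\rho)$ for $(u^0,\rho^0)$. A small noise is often added to make $(u,\rho)$ easier to compute, and one wants to know how large an error this causes.

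Yu, Du and Tang \cite[Theorem 4.4]{YDT} gave the rate
\[
\|u^\beta-u\|_{L^\infty([0,T]\times\cK)}\le C_\cK\,\beta\qquad\text{for compact }\cK\subseteq\R^d.
\]
They assume neither separability nor monotonicity. Their main hypothesis is that the forward-backward stochastic differential equation (FBSDE) of the game is stable in its initial condition. The aim of this paper is to prove their theorem more simply (Theorem \ref{thm:main}). The same argument gives the rate $\cO(\beta)$ for $\rho^\beta$ in $W_2$ (Theorem \ref{thm:rho}) and for $\nabla u^\beta$ uniformly on $[0,T]\times\R^d$ (Theorem \ref{thm:grad}). The wording of \cite[Theorem 4.4]{YDT} needs three small corrections. They are listed in Remark \ref{rk:statement}, and each is forced by a counterexample.

The obstacle to a direct use of Gr\"onwall's inequality is that the position is prescribed at time $0$ and the momentum at time $T$. But if the \emph{terminal} position is prescribed, the noiseless system is an ordinary Cauchy problem. This leads to a proof in three steps.
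\begin{enumerate}[itemsep=3pt]
\item Run the noiseless system backward from the terminal positions of the noisy population. It stays within $\cO(\beta)$ of that population, so its initial condition is within $\cO(\beta)$ of the correct one. By stability it is also within $\cO(\beta)$ of the noiseless equilibrium.
\item Make the same comparison for one player started at $(t,x)$. This bounds $\nabla u^\beta(t,x)-\nabla u(t,x)$.
\item Apply It\^o's formula to $u^\beta-u$ along the path of that player.
\end{enumerate}

\medskip
{\bf Organization of the paper}: Section \ref{sc11} discusses related work, and Section \ref{sc2} fixes the setting. Steps (1) and (2) are carried out in Section \ref{sc3}, and step (3) in Section \ref{sc4}. Section \ref{sc5} contains the counterexamples, and Section \ref{sc6} concludes.

\subsection{Literature review}\label{sc11}
For a single Hamilton-Jacobi equation with a uniformly convex Hamiltonian and semiconcave data, the optimal rate is $\beta^2|\log\beta|$; see Cirant and Goffi \cite{CiG} and Chaintron and Daudin \cite{CD}. For separable, Lasry-Lions monotone MFGs on the torus with nonlocal coupling, Tang and Zhang \cite{TZ} obtained the rate $\beta^{1/2}$ for the value function. Ciampa and Goffi \cite{CaG} improved it to $\beta$. They also obtained the rate $\beta^{1/4}$ in $W_2$ when $\nabla^2u^\beta$ is bounded uniformly in $\beta$. Both papers use separability and monotonicity, so they do not cover the setting of \cite{YDT}.

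The notion of solution used here comes from M\'esz\'aros and Mou \cite{MM}. For displacement monotone data they prove well-posedness and stability. They also prove that $K:=\sup_\beta\|\nabla^2u^\beta\|_\infty$ is finite, using the convexity of the costs.

\medskip
{\bf Comparison to previous work}: The proof in \cite{YDT} estimates the gradient for bounded initial data, and then removes the boundedness by truncation. It next proves a local stability theorem for Hamilton-Jacobi equations, and combines it with an adaptation of the classical vanishing viscosity estimate. It also relies on $K<\infty$. None of these steps is needed here. Estimating the measures before the gradient has a further benefit. The inequality $W_1(\rho^\beta_s,\rho_s)\le\E|X^\beta_s-X_s|$ behind \cite[Lemma 3.2]{YDT} requires players started from $m_0$ at time $0$, and we use such a bound only for those players.

We take from \cite{YDT} the setting, the stability hypothesis and the use of the FBSDE. Backward shooting is the classical method of characteristics. Posing the characteristics in a space of random variables follows Lions' lifting of measures, as in Gangbo and M\'esz\'aros \cite{GM}. Lemma \ref{lem:defect}, whose only role is to replace $K<\infty$, is a probabilistic variant of the time-weighted Hessian estimates of \cite{CiG}, which build on Evans' adjoint method \cite{Evans}. Step (3) is a standard verification computation \cite{FS}. The contribution of this paper is step (1), which converts the noise into an error in the initial condition.

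\section{Notations, Assumptions and Problem Formulation}\label{sc2}

\subsection{Notations}
Let $B$ be a $d$-dimensional Brownian motion for a filtration $(\cF_t)$. As in \cite{MM}, $\cF_0$ is atomless, so that it carries random variables of any law. We write $\|\cdot\|$ for the norm of $L^2=L^2(\Omega;\R^d)$, and $|\cdot|$ for the Euclidean norm of a vector or matrix. The Wasserstein distances on $\mathcal P_2(\R^d)$ satisfy $W_1\le W_2$ and $W_2(\Law\xi,\Law\eta)\le\|\xi-\eta\|$.

The letter $C$ denotes constants that depend only on $(H,g,T,m_0)$, possibly through the noiseless solution $(u,\rho)$. They never depend on $\beta$, $t$ or $x$. We write $\cO(a)$ for a quantity bounded in absolute value by $Ca$.

\subsection{Assumptions}
The first three assumptions hold throughout. They are contained in \cite[Assumptions 2.1--2.6]{YDT}.

\begin{assumption}[Regularity and convexity]\label{as:reg}
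$H(x,p,\mu)$ and $g(x,\mu)$ are $W_1$-continuous in $\mu\in\mathcal P_2(\R^d)$. The gradients $\nabla_xH$, $\nabla_pH$ and $\nabla_xg$ are Lipschitz in all their arguments, with the distance $W_1$ on measures. For some $c_0>0$, $\nabla^2_{pp}H\succcurlyeq c_0I_d$.
\end{assumption}

\begin{assumption}[Solutions]\label{as:sol}
$m_0\in\mathcal P_2(\R^d)$, and for each $\beta\ge0$ the system \eqref{eq:mfg} has a solution in the following sense. The function $u^\beta$ is a continuous viscosity solution with $\nabla^2u^\beta\in L^\infty([0,T]\times\R^d)$, and $\rho^\beta$ is a $W_1$-continuous distributional solution. The bound on $\nabla^2u^\beta$ may depend on $\beta$.
\end{assumption}

For a flow of measures $(\mu_s)$, consider the noiseless Hamiltonian system in $L^2\times L^2$:
\begin{equation}\label{eq:ham}
\begin{cases}
d\bar X_s=\nabla_pH(\bar X_s,\bar Y_s,\mu_s)\,ds,\\
d\bar Y_s=-\nabla_xH(\bar X_s,\bar Y_s,\mu_s)\,ds,\qquad \bar Y_T=-\nabla_xg(\bar X_T,\mu_T).
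\end{cases}
\end{equation}
Call a solution on $[0,T]$ \emph{self-consistent} if $\mu_s=\Law(\bar X_s)$ for all $s$. In that case \eqref{eq:ham} is the McKean-Vlasov FBSDE of the game with $\beta=0$. We need \cite[Assumption 2.5]{YDT} only for this value of $\beta$.

\begin{assumption}[Stability]\label{as:stab}
There is $C$ such that any two $\cF_0$-measurable self-consistent solutions $(\bar X,\bar Y)$ and $(\tilde X,\tilde Y)$ satisfy
\begin{equation}\label{eq:stab}
\|\bar X_T-\tilde X_T\|\le C\|\bar X_0-\tilde X_0\|.
\end{equation}
\end{assumption}

Finally, \cite{YDT} assumes that $H$ and $g$ are differentiable in $\mu$, and expands them around $\rho_s$ with constants independent of $s$. We use only the following consequence of that expansion, and only in Theorem \ref{thm:main}(1).

\begin{assumption}[Dependence on the measure]\label{as:mu}
There are $r,C>0$ such that $|H(0,0,\mu)-H(0,0,\rho_s)|\le CW_2(\mu,\rho_s)$ whenever $s\in[0,T]$ and $W_2(\mu,\rho_s)\le r$. The same holds for $g(0,\cdot)$ at $s=T$.
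\end{assumption}

Differentiability at $\rho_s$ gives this for each fixed $s$. The constants are uniform in $s$ if $H$ is Lipschitz in $\mu$. Since $\{\rho_s\}$ is $W_2$-compact, they are also uniform if the Wasserstein gradient of $H(0,0,\cdot)$ is continuous, or just locally bounded. Without any uniformity the rate $\cO(\beta)$ can fail (Section \ref{sc5}).

\subsection{Problem Formulation}
We recall the standard description of an optimal player. Set
\[
b^\beta(s,x)=\nabla_pH(x,-\nabla u^\beta(s,x),\rho^\beta_s),\qquad
\cL=\partial_s+b^\beta\cdot\nabla+\tfrac{\beta^2}{2}\Delta .
\]
By Assumption \ref{as:sol}, $\nabla u^\beta$ and $b^\beta$ are continuous, and Lipschitz in $x$. Thus $u^\beta$ solves the linear equation $\partial_su^\beta+\frac{\beta^2}{2}\Delta u^\beta=f$, where $f=H(x,-\nabla u^\beta,\rho^\beta_s)$ is continuous and locally Lipschitz in $x$. It follows that $u\in C^1$, and that $u^\beta\in C^{1,2}((0,T)\times\R^d)$ for $\beta>0$ by the interior regularity of the heat equation \cite[Chapter 1]{Friedman}. These functions and their time derivatives grow at most quadratically in $x$, and their gradients at most linearly. This justifies taking expectations in It\^o's formula below.

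The \emph{$\beta$-player started from $(t,\zeta)$}, where $\zeta\in L^2$ is $\cF_t$-measurable, is given by
\[
dX_s=b^\beta(s,X_s)\,ds+\beta\,dB_s,\qquad X_t=\zeta,\qquad Y_s=-\nabla u^\beta(s,X_s).
\]
If $t=0$ and $\zeta\sim m_0$, then $\Law(X_s)=\rho^\beta_s$, by uniqueness for the linear Fokker-Planck equation with Lipschitz drift. With $Z_s=-\nabla^2u^\beta(s,X_s)$ we have
\begin{equation}\label{eq:bsde}
dY_s=-\nabla_xH(X_s,Y_s,\rho^\beta_s)\,ds+\beta Z_s\,dB_s,\qquad Y_T=-\nabla_xg(X_T,\rho^\beta_T),
\end{equation}
where the $Z$ term is absent if $\beta=0$. To check \eqref{eq:bsde}, let $v_n$ be mollifications of $\nabla u^\beta$ in $x$. We have $\nabla f=\nabla_xH-\nabla^2u^\beta\,b^\beta$, where $\nabla^2u^\beta$ is bounded and both $b^\beta$ and $\nabla_xH(x,-\nabla u^\beta,\rho_s^\beta)$ are Lipschitz in $x$. Hence $\cL v_n\to\nabla_xH$ uniformly. Apply It\^o's formula to $v_n(s,X_s)$ and let $n\to\infty$.

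\section{Convergence of $\rho^\beta$ and $\nabla u^\beta$}\label{sc3}

To compare a $\beta$-player with \eqref{eq:ham}, we remove the martingale part of its momentum. Define
\begin{equation}\label{eq:P}
P_s:=Y_T+\int_s^T\nabla_xH(X_r,Y_r,\rho^\beta_r)\,dr=Y_s+\beta\int_s^TZ_r\,dB_r .
\end{equation}
The size of this change is the finite number $\eps\ge0$ given by
\begin{equation}\label{eq:eps}
\eps^2:=\int_t^T\|P_s-Y_s\|^2\,ds=\beta^2\,\E\int_t^T(s-t)|Z_s|^2\,ds,
\end{equation}
where the equality is It\^o's isometry.

\begin{lemma}\label{lem:back}
Consider a $\beta$-player started at time $t$, and a solution $(\bar X,\bar Y)$ of \eqref{eq:ham} on $[t,T]$, not necessarily adapted. Suppose that $W_2(\rho^\beta_s,\mu_s)\le\|X_s-\bar X_s\|+\delta$ for some $\delta\ge0$ and all $s\in[t,T]$. Then, for all such $s$,
\[
\|X_s-\bar X_s\|+\|P_s-\bar Y_s\|\le C\big(\|X_T-\bar X_T\|+\beta+\eps+\delta\big).
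\]
\end{lemma}

\begin{proof}
Call the left side $e(s)$. Integrate the equations for $(X,P)$ and $(\bar X,\bar Y)$ from $s$ to $T$, and subtract. Since $\nabla_pH$, $\nabla_xH$ and $\nabla_xg$ are Lipschitz,
\[
e(s)\le C\big(\|X_T-\bar X_T\|+\delta\big)+\beta\|B_T-B_s\|+C\int_s^T\big(e(r)+\|P_r-Y_r\|\big)\,dr .
\]
Use $\int_t^T\|P_r-Y_r\|\,dr\le\sqrt T\,\eps$ and Gr\"onwall's inequality.
\end{proof}

We will need $\eps\le C\beta$. If $K<\infty$ is granted, as in \cite{YDT}, this is immediate from \eqref{eq:eps} and the next lemma can be skipped. We include it because our assumptions do not provide the convexity from which \cite{MM} obtains $K<\infty$.

\begin{lemma}\label{lem:defect}
For a $\beta$-player started at time $t$ and any $\cF_t$-measurable $\eta\in L^2$,
\[
\eps^2\le C\beta\big(\beta+\|P_t-\eta\|\big).
\]
\end{lemma}

\begin{proof}
We may assume $\beta>0$. For $h\in\R^d$ let
\[
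\phi(s,x)=u^\beta(s,x+h)+u^\beta(s,x-h)-2u^\beta(s,x).
\]
Write $p=-\nabla u^\beta(s,x)$ and $p+q_\pm=-\nabla u^\beta(s,x\pm h)$, and omit the argument $\rho^\beta_s$. The equation for $u^\beta$ gives
\begin{align*}
\cL\phi&=\sum_\pm\big[H(x\pm h,p+q_\pm)-H(x,p)-\nabla_pH(x,p)\cdot q_\pm\big]\\
&\ge\sum_\pm\Big[\frac{c_0}{2}|q_\pm|^2-C|h||q_\pm|\Big]-C|h|^2
\ \ge\ \frac{c_0}{4}\sum_\pm|q_\pm|^2-C|h|^2 .
\end{align*}
Here we used uniform convexity at $(x\pm h,p)$, and then the Lipschitz bounds on $\nabla_pH$ and $\nabla_xH$. Also $\phi(T,\cdot)\le C|h|^2$. It\^o's formula for $(s-t)\phi(s,X_s)$ therefore yields
\[
\frac{c_0}{4}\,\E\int_t^T(s-t)\sum_\pm|q_\pm(s,X_s)|^2\,ds\le C|h|^2-\E\int_t^T\phi(s,X_s)\,ds .
\]
Divide by $|h|^2$, let $h\to0$ along each coordinate axis, and sum over the axes. By bounded convergence,
\[
\frac{c_0}{2}\,\E\int_t^T(s-t)|Z_s|^2\,ds\le C+\E\int_t^T\tr Z_s\,ds .
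\]
The increment $B_T-B_t$ is orthogonal to both $Y_t$ and $\eta$, so \eqref{eq:P} gives
\[
\beta\,\E\int_t^T\tr Z_s\,ds=\E\big[(P_t-\eta)\cdot(B_T-B_t)\big]\le\sqrt{dT}\,\|P_t-\eta\| .
\]
Insert the last two displays into \eqref{eq:eps}.
\end{proof}

\begin{theorem}\label{thm:rho}
For all $\beta\ge0$, $\ \sup_{s\in[0,T]}W_2(\rho^\beta_s,\rho_s)\le C\beta$.
\end{theorem}

\begin{proof}
With $\mu_s=\Law(\bar X_s)$, the system \eqref{eq:ham} is an ODE on $L^2\times L^2$ with a globally Lipschitz vector field. So each terminal position $\bar X_T\in L^2$ determines exactly one self-consistent solution. By Picard iteration, this solution is a measurable function of $\bar X_T$, and the function depends only on $\Law(\bar X_T)$. Any pair of terminal positions has an $\cF_0$-measurable copy with the same joint law. Hence \eqref{eq:stab} holds for all self-consistent solutions, whether or not they are $\cF_0$-measurable.

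Take an $\cF_0$-measurable $\xi\sim m_0$. Let $(X,Y)$ be the $\beta$-player and $(X^0,Y^0)$ the $0$-player started from $(0,\xi)$. By \eqref{eq:bsde}, $(X^0,Y^0)$ is self-consistent. Let $(\bar X,\bar Y)$ be the self-consistent solution with
\[
\bar X_T=X_T .
\]
Lemma \ref{lem:back} with $\delta=0$ gives
\begin{equation}\label{eq:first}
\|X_s-\bar X_s\|+\|P_s-\bar Y_s\|\le C(\beta+\eps).
\end{equation}
In particular $\|\xi-\bar X_0\|\le C(\beta+\eps)$, so $\|X^0_T-\bar X_T\|\le C(\beta+\eps)$ by \eqref{eq:stab}. Lemma \ref{lem:back}, now applied to the $0$-player, gives
\begin{equation}\label{eq:second}
\|X^0_s-\bar X_s\|+\|Y^0_s-\bar Y_s\|\le C\|X^0_T-\bar X_T\|\le C(\beta+\eps).
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second}, we obtain
\[
W_2(\rho^\beta_s,\rho_s)+\|P_s-Y^0_s\|\le C(\beta+\eps).
\]
Finally, Lemma \ref{lem:defect} with $\eta=Y^0_0$ gives $\eps^2\le C\beta(\beta+\eps)$, and hence $\eps\le C\beta$.
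\end{proof}

\begin{theorem}\label{thm:grad}
For all $\beta\ge0$, $\ \|\nabla u^\beta-\nabla u\|_{L^\infty([0,T]\times\R^d)}\le C\beta$.
\end{theorem}

\begin{proof}
Take the $\beta$-player started from a point $(t,x)$. Solve $d\bar X_s=b^0(s,\bar X_s)\,ds$ backward from $\bar X_T=X_T$, and set $\bar Y_s=-\nabla u(s,\bar X_s)$. Each sample path of $\bar X$ is the path of a $0$-player. So by \eqref{eq:bsde}, $(\bar X,\bar Y)$ solves \eqref{eq:ham} with $\mu=\rho$. By Theorem \ref{thm:rho}, Lemma \ref{lem:back} applies with $\delta=C\beta$. Since $\nabla u$ is Lipschitz in $x$,
\[
\|P_t+\nabla u(t,x)\|\le\|P_t-\bar Y_t\|+C\|x-\bar X_t\|\le C(\beta+\eps).
\]
Lemma \ref{lem:defect} with $\eta=-\nabla u(t,x)$ again gives $\eps\le C\beta$. The result follows because $\E P_t=-\nabla u^\beta(t,x)$ by \eqref{eq:P}.
\end{proof}

\section{Convergence of $u^\beta$}\label{sc4}

Replacing $\rho$ by $\rho^\beta$ changes the data of the Hamilton-Jacobi equation by
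\[
F_s(z,p)=H(z,p,\rho^\beta_s)-H(z,p,\rho_s),\qquad G(z)=g(z,\rho^\beta_T)-g(z,\rho_T).
\]
Put $c^\beta(t)=G(0)-\int_t^TF_s(0,0)\,ds$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:reg}--\ref{as:stab}, for all $\beta\ge0$ and $(t,x)\in[0,T]\times\R^d$,
\begin{equation}\label{eq:main}
|u^\beta(t,x)-u(t,x)-c^\beta(t)|\le C\beta\,(1+|x|+\beta).
\end{equation}
Moreover:
\begin{enumerate}[itemsep=3pt]
\item Under Assumption \ref{as:mu}, for each $\beta_0>0$ there is $C_{\beta_0}$ such that, for all $\beta\le\beta_0$ and all compact $\cK\subseteq\R^d$,
\[
\|u^\beta-u\|_{L^\infty([0,T]\times\cK)}\le C_{\beta_0}\Big(1+\max_{x\in\cK}|x|\Big)\beta .
\]
\item If $H$ and $g$ are $W_1$-Lipschitz in $\mu$, uniformly in their other arguments, then for all $\beta\ge0$,
\[
\|u^\beta-u\|_{L^\infty([0,T]\times\R^d)}\le C(\beta+\beta^2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take the $\beta$-player started from $(t,x)$. Put $Q_s=-\nabla u(s,X_s)$ and $b_s=\nabla_pH(X_s,Y_s,\rho^\beta_s)$. It\^o's formula and the equations for $u^\beta$ and $u$ give
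\begin{align*}
u^\beta(t,x)&=\E\Big[g(X_T,\rho^\beta_T)-\int_t^T\big(H(X_s,Y_s,\rho^\beta_s)-b_s\cdot Y_s\big)ds\Big],\\
u(t,x)&=\E\Big[g(X_T,\rho_T)-\int_t^T\big(H(X_s,Q_s,\rho_s)-b_s\cdot Q_s\big)ds\Big]+\cO(\beta^2).
\end{align*}
For the second line, apply the formula to mollifications of $u$ in $x$, whose Laplacians are bounded by $C$, and pass to the limit. By Theorem \ref{thm:grad}, $|Q_s-Y_s|\le C\beta$. Taylor's formula then gives
\[
H(X_s,Y_s,\rho^\beta_s)+b_s\cdot(Q_s-Y_s)=H(X_s,Q_s,\rho^\beta_s)+\cO(\beta^2).
\]
Subtracting the two representations, we get
\begin{equation}\label{eq:rep}
u^\beta(t,x)-u(t,x)=\E\Big[G(X_T)-\int_t^TF_s(X_s,Q_s)\,ds\Big]+\cO(\beta^2).
\end{equation}
In case (2), $|F_s|+|G|\le C\beta$ by Theorem \ref{thm:rho}, and the claim follows.

In general, Assumption \ref{as:reg} and Theorem \ref{thm:rho} show that $F_s$ and $G$ have Lipschitz constants at most $C\beta$. Theorems \ref{thm:rho} and \ref{thm:grad} give $|b^\beta-b^0|\le C\beta$, and $b^0$ and $\nabla u$ grow at most linearly. Hence $\|X_s\|+\|Q_s\|\le C(1+|x|+\beta)$ by Gr\"onwall's inequality, and \eqref{eq:rep} implies \eqref{eq:main}.

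For (1) it remains to show that $|c^\beta|\le C_{\beta_0}\beta$. For $\beta$ below some $\beta_1>0$ this follows from Assumption \ref{as:mu} and Theorem \ref{thm:rho}. For $\beta_1\le\beta\le\beta_0$ it suffices that $c^\beta$ be bounded. This holds because the measures $\rho^\beta_s$ with $\beta\le\beta_0$ lie in a closed $W_2$-ball. Such a ball is $W_1$-compact, so $H(0,0,\cdot)$ and $g(0,\cdot)$ are bounded on it.
\end{proof}

\begin{remark}[Comparison with \cite{YDT}]\label{rk:statement}
Part (1) gives \cite[Theorem 4.4(1)]{YDT}, on any bounded range of $\beta$. Part (2) gives \cite[Theorem 4.4(2)]{YDT}, with a constant independent of $\cK$ in place of one quadratic in $\operatorname{diam}\cK$. Our wording departs from theirs at three points. At each of them the literal statement is false, as the next section shows.
\begin{enumerate}[label=(\alph*),itemsep=3pt]
\item The bound in (2) needs the term $\beta^2$, which matters only as $\beta\to\infty$.
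\item Part (2) requires $g$, as well as $H$, to be Lipschitz in $\mu$. The proof in \cite{YDT} uses this too. If only $H$ is Lipschitz, part (1) applies and gives linear growth in $\max_\cK|x|$.
\item Part (1) requires uniformity in $s$ in Assumption \ref{as:mu}, which the proof in \cite{YDT} also uses. Without it, \eqref{eq:main} still shows that the rate $\cO(\beta)$ holds on compact sets exactly when $\sup_t|c^\beta(t)|=\cO(\beta)$ for small $\beta$.
\end{enumerate}
\end{remark}

\section{Examples}\label{sc5}

The three examples correspond to the three points of Remark \ref{rk:statement}. Take $d=T=1$ and $m_0=\delta_0$, and let
\[
a(\mu)=\int y\,d\mu(y),\qquad v(\mu)=\int\big(1-\cos(y-a(\mu))\big)\,d\mu(y).
\]
Both functions are $W_1$-Lipschitz and differentiable in $\mu$. The function $v$ is translation invariant, and equals $1-e^{-\sigma^2/2}$ at a Gaussian law of variance $\sigma^2$. In each example the FBSDE can be solved explicitly, and \cite[Assumptions 2.1--2.6]{YDT} hold.

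\begin{enumerate}[label=(\alph*),itemsep=5pt]
\item Let $H=p^2/2$ and $g=x^2/2$. Then
\[
u^\beta(t,x)=\frac{x^2}{2(2-t)}+\frac{\beta^2}{2}\log(2-t),
\]
so no bound $C_\cK\beta$ can hold for all $\beta\ge0$.

\item Let $H=p^2/2$ and $g=x\,v(\mu)$. All players have the same constant drift, so $(u^\beta-u)(1,x)=x(1-e^{-\beta^2/2})$. This is unbounded over the sets $\cK=\{x\}$, which have diameter $0$.

\item Let $\psi(a,v)=a^2v^2/(v^2+a^{26})$, with $\psi(0,0)=0$. Since $0\le\psi\le a^2$, this function is differentiable everywhere. Let $H=p^2/2+p-\psi(a(\mu),v(\mu))$ and $g=0$. Then $\rho^\beta_s=\mathcal N(s,\beta^2s)$, $u=0$, and
\[
u^\beta(0,x)=\int_0^1\psi\big(s,1-e^{-\beta^2s/2}\big)\,ds .
\]
For $\beta\le1$ and $s\le(\beta/2)^{1/6}$ we have $1-e^{-\beta^2s/2}\ge\beta^2s/4\ge s^{13}$, so the integrand is at least $s^2/2$. Therefore $u^\beta(0,x)-u(0,x)\ge\frac16\sqrt{\beta/2}$, although $\nabla_\mu H$ exists at every point.
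\end{enumerate}

\section{Conclusion}\label{sc6}

Viewed from the terminal time, a noisy equilibrium is within $\cO(\beta)$ of an exact solution of the noiseless Hamiltonian system. Stability of that one system, from time $0$ only, therefore gives the rate $\cO(\beta)$ for $\rho^\beta$, $\nabla u^\beta$ and $u^\beta$. The argument uses the fact that \eqref{eq:ham} is a Lipschitz ODE in $L^2\times L^2$. It does not apply to local couplings, for which this fails.

\end{document}
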